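# Eliminating Nonconvexity in Center-Based Clustering: The Role of the Geometric Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft center-based clustering methods replace the distance to the nearest center by a nonlinear mean, generated by a function $h$, of the distances $d$ to all centers. Teboulle (2007) asked which pairs $(h,d)$ eliminate the nonconvexity of the clustering problem. We answer this question, taking elimination to mean that no data set has a spurious local minimizer. For two clusters, the geometric mean of the squared Euclidean distances has this property in every dimension. Its minimization is equivalent to a semidefinite program, the smooth k-means iteration finds its global minimizer from almost every starting point, and this minimizer comes with an explicit guarantee for the hard clustering cost. Among means of squared Euclidean distances that recover noiseless clusters, no other has the property. For three or more clusters, no pair $(h,d)$ that recovers noiseless clusters has it. If the recovery requirement is dropped and general radial proximity measures are admitted, a nondegenerate method with $k$ centers in $\mathbb R^n$ and no spurious local minimizers exists precisely when $\min\{n,k\}\le2$.

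**Keywords:** clustering, k-means algorithm, nonlinear means, geometric mean, distance-like functions, hidden convexity, spurious local minima, global convergence

## 1. Introduction

The k-means objective is nonsmooth and nonconvex. With the dimension as part of the input, minimizing it is NP-hard even for two clusters (Aloise et al., 2009). Many algorithms therefore work with a softened objective. Examples include fuzzy k-means (Bezdek, 1981), deterministic annealing (Rose et al., 1990), k-harmonic means (Zhang et al., 1999) and power k-means (Xu and Lange, 2019).

Teboulle (2007) placed such methods in one framework, indexed by a function $h$ that generates a nonlinear mean and by a distance-like function $d$. He introduced the smooth k-means algorithm (**SKM**) and proved that, for separable $d$, its limit points are stationary. He also observed that the known methods cure nonsmoothness and leave nonconvexity in place. His paper closes by asking which $h$ is best, which pairs $(h,d)$ eliminate or control nonconvexity, and how good the resulting clusterings are.

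### 1.1 Motivation

Subsequent work has found spurious solutions for particular objectives. They occur for the likelihood of well-separated Gaussian mixtures (Jin et al., 2016), for k-means on well-separated clusters (Qian et al., 2020), and for the fuzzy k-means algorithm (Blömer et al., 2015). These examples do not say whether a better designed objective could avoid them.

The positive results restrict the data. The EM algorithm converges globally for a balanced mixture of two Gaussians with known covariance (Xu et al., 2016; Daskalakis et al., 2017). Convex relaxations of k-means are exact under separation assumptions (Awasthi et al., 2015).

The closest result for arbitrary data is due to Paul et al. (2007). On the real line they minimize a sum of products of squared distances, which is a least squares problem in the coefficients of the polynomial whose roots are the centers. They leave the multivariate case open. Their change of variables extends to the plane by complex multiplication, but has no direct counterpart in higher dimensions.

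### 1.2 Main Contributions

Our starting point is the geometric mean objective, which Teboulle (2007, Example 11) records as a possible model. For two centers it is

$$\sum_{i=1}^m\nu_i\,\|x^1-a^i\|\,\|x^2-a^i\|.\tag{1}$$

We establish three facts.

(a) Problem (1) and its smoothed versions are convex problems in disguise, for every data set in every dimension, and all their local minimizers are global.

(b) On the smoothed versions, **SKM** reaches the global minimizer from almost every starting point. From an explicit starting point, it satisfies an iteration bound that involves neither the dimension nor the number of data points.

(c) This phenomenon has exact limits, in the choice of the mean, the number of centers and the dimension.

To our knowledge, (1) is the first two-center clustering objective shown to recover noiseless clusters and to have no spurious local minimizer on arbitrary data in arbitrary dimension.

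Section 2 formulates the question and states the classification. Section 3 represents a product of two distances as the norm of a matrix, and Section 4 deduces (a) and a bound on clustering quality. Section 5 proves (b), and Section 6 proves the converse results in (c). Section 7 gives consequences for related methods.

**Notations.** We write $\mathbf x=(x^1,\dots,x^k)$ for a collection of centers. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The one-sided directional derivative of $G$ is $G'(\mathbf x;\boldsymbol\eta)$, and $\mathbf x$ is *stationary* if this derivative is nonnegative for all $\boldsymbol\eta$.

## 2. The Smoothed Clustering Problem

This section recalls the framework and makes precise what it means to eliminate nonconvexity.

### 2.1 Nonlinear Means and Distance-Like Functions

Let $S\subset\mathbb R^n$ be nonempty, open and convex, and let $k\ge2$. A *data set* consists of points $a^1,\dots,a^m\in S$ with positive weights $\nu_i$. The weights sum to one, although we omit this normalization when constructing examples. A *loss* is a function $f:S^k\times S\to[0,\infty)$ that is continuous in the centers. Its objective is

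$$\Phi(\mathbf x)=\sum_{i=1}^m\nu_i f(\mathbf x;a^i).$$

Let $h$ be convex and $C^3$ on $(-\infty,0)$, with $h'>0$, and put $h(0):=h(0^-)\in\mathbb R\cup\{+\infty\}$. Given positive numbers $\pi_l$ that sum to one, the loss of the pair $(h,d)$ is the nonlinear mean (Hardy et al., 1934)

$$f(\mathbf x;a)=-h^{-1}\Big(\sum_{l=1}^k\pi_l\,h(-d(x^l,a))\Big),\tag{2}$$

with $h^{-1}(+\infty)=0$. A smoothing parameter $s>0$ is included by replacing $h$ with $h(\cdot/s)$.

We call $d\ge0$ *distance-like* if, for each $a\in S$, one has $d(a,a)=0$ and $d(\cdot,a)$ is $C^2$ on $S$ with positive definite Hessian. This includes the whole class $\mathcal D(S)$ used by Teboulle (2007), and hence its Bregman and Csiszár divergences.

### 2.2 Benign and Faithful Losses

Absence of spurious minimizers is not sufficient by itself. The arithmetic mean gives a convex objective, but it puts all centers at the same point. We therefore also ask that noiseless clusters be recovered.

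**Definition 1** *A loss is* benign *if, for every data set, each local minimizer of $\Phi$ on $S^k$ is a global minimizer. It is* faithful *if, whenever the data set consists of $k$ distinct points, these points in some order form a global minimizer.*

**Lemma 2** *Let $d$ be distance-like. The loss (2) is faithful if and only if $h(0)=+\infty$. In that case,*

$$f(\mathbf x;a)=0\iff a\in\{x^1,\dots,x^k\}.\tag{Z}$$

**Proof.** If $h(0)=+\infty$, then (Z) holds, and (Z) implies faithfulness. Otherwise $f(\mathbf x;a)$ vanishes only when all centers equal $a$. Give $k$ distinct points the weights $1,\varepsilon,\dots,\varepsilon$. The objective is $O(\varepsilon)$ at $(a^1,\dots,a^1)$, and it is bounded away from zero at every ordering of the $k$ points. ■

We also consider a second class of losses, in which neither faithfulness nor convexity of $d$ is required. A *radial pair* has $S=\mathbb R^n$, $\pi_l=1/k$ and $d(x,a)=\theta(\|x-a\|)$. Here $\theta$ is continuous, $\theta(0)=0$, and $\theta$ is $C^3$ with $\theta'>0$ on $(0,\infty)$. A loss is *degenerate* if replacing all centers by their average never increases it. Such a loss never gains anything by forming more than one cluster.

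**Theorem 3** *(i) For $k=2$ and every $n$, the loss in (1) is benign and faithful. For $n\ge2$, it is the only benign and faithful loss (2) with $S=\mathbb R^n$ and $d(x,a)=\|x-a\|^2$.*

*(ii) For $k\ge3$, no loss (2) with a distance-like function $d$ is both benign and faithful, whatever $n$, $S$, $h$ and $\pi$ may be.*

*(iii) A benign, nondegenerate radial pair exists if and only if $\min\{n,k\}\le2$.*

Part (i) follows from Theorems 8 and 12, part (ii) from Theorem 13, and part (iii) from Theorem 14 and Proposition 15.

## 3. A Matrix Representation of the Geometric Mean

In Sections 3–5 we take $k=2$, $\pi_1=\pi_2=1/2$ and $d(x,a)=\|x-a\|^2$. Choose $h(t)=-\log(1-t)$ with smoothing parameter $s>0$. The resulting objective is $G-s$, where

$$G(\mathbf x)=\sum_{i=1}^m\nu_i\sqrt{s+\|x^1-a^i\|^2}\,\sqrt{s+\|x^2-a^i\|^2}.\tag{3}$$

We also allow $s=0$, which is problem (1) and corresponds to $h(t)=-\log(-t)$.

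Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$, and set $\hat a^i=(a^i,\sqrt s)$. Then

$$G=\sum_i\nu_i\,g_{\hat a^i},\qquad g_a(\mathbf x):=\|a-x^1\|\,\|a-x^2\|.$$

Centers always belong to $\mathbb R^n$.

### 3.1 Products of Distances as Spectral Norms

For vectors $b,c$ in a Euclidean space, define the symmetric matrix

$$Q(b,c)=bc^T+cb^T-\langle b,c\rangle I.$$

The map $Q$ is symmetric and bilinear. It is the polarization of a scaled reflection, and it will take the place of complex multiplication.

**Lemma 4** *(i) $Q(b,c)b=\|b\|^2c$.*

*(ii) $\|Q(b,c)\|=\|b\|\|c\|$. In dimension at least two, $-\|b\|\|c\|$ is an eigenvalue of $Q(b,c)$.*

*(iii) If $\|u\|=1$ and $t\in\mathbb R$, then $\|Q(b,b)u-t^2u\|=\|b-tu\|\,\|b+tu\|$.*

**Proof.** Part (i) is immediate. For (ii), we may assume $\|b\|=\|c\|=1$. By (i), the matrix exchanges $b$ and $c$. Hence the vectors $b\pm c$, when nonzero, are eigenvectors with eigenvalues $\pm1$. On the orthogonal complement of $b$ and $c$, the matrix is $-\langle b,c\rangle I$. This gives the norm, and it supplies the eigenvalue $-1$ when $b=c$. In (iii), both sides have square $(\|b\|^2+t^2)^2-4t^2\langle b,u\rangle^2$. ■

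### 3.2 Two Global Inequalities

The first inequality is a substitute for the gradient inequality of a convex function, that is, an invexity property in the sense of Hanson (1981). The essential point is that one direction $\boldsymbol\eta$ works for all data points. On the line, $\boldsymbol\eta$ is the Weierstrass correction for the roots of a quadratic.

**Lemma 5** *Let $\mathbf x,\mathbf y$ be pairs of centers with $\ell:=\|x^1-x^2\|>0$. Put*

$$u=\frac{x^1-x^2}{\ell},\quad P(a)=Q(a-y^1,a-y^2),\quad \eta^1=-\frac{P(x^1)u}{\ell},\quad\eta^2=\frac{P(x^2)u}{\ell}.$$

*Then $\eta^1,\eta^2\in\mathbb R^n$, and for every $a\in\mathbb R^{n+1}$,*

$$g_a(\mathbf y)\ge g_a(\mathbf x)+g_a'(\mathbf x;\boldsymbol\eta).\tag{4}$$

**Proof.** The matrices $P(x^l)$ leave $\mathbb R^n$ invariant, which gives the first assertion. If $a=x^l$, the right side of (4) is $\ell\|\eta^l\|\le\|P(x^l)\|=g_a(\mathbf y)$.

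Otherwise, put $b^l=a-x^l$ and $r_l=\|b^l\|$. The vector $w=b^1/r_1^2-b^2/r_2^2$ has norm $\ell/(r_1r_2)$. By bilinearity,

$$P(a)-P(x^l)=Q(b^l,\,a+x^l-y^1-y^2).$$

Apply this matrix to $b^l/r_l^2$, use Lemma 4(i), and subtract the equations for $l=1,2$. We obtain

$$P(a)w=\ell u+\frac{P(x^1)b^1}{r_1^2}-\frac{P(x^2)b^2}{r_2^2}.\tag{5}$$

Taking the inner product with $u/\|w\|$ gives

$$\Big\langle u,P(a)\frac{w}{\|w\|}\Big\rangle=r_1r_2\Big(1-\frac{\langle\eta^1,b^1\rangle}{r_1^2}-\frac{\langle\eta^2,b^2\rangle}{r_2^2}\Big)=g_a(\mathbf x)+g'_a(\mathbf x;\boldsymbol\eta).\tag{6}$$

The left side is at most $\|P(a)\|=g_a(\mathbf y)$. ■

The second inequality deals with coinciding centers. Let $\bar a=\sum_i\nu_ia^i$ and $\bar{\mathbf x}=(\bar a,\bar a)$, and define

$$e^i=\frac{a^i-\bar a}{\sqrt{s+\|a^i-\bar a\|^2}},\qquad C=\sum_i\nu_ie^i(e^i)^T,\qquad\kappa=2\lambda_{\max}(C)-1,$$

where $e^i=0$ if the denominator vanishes. Eigenvalue tests for the local stability of $\bar{\mathbf x}$ are familiar from deterministic annealing (Rose et al., 1990) and fuzzy k-means (Yu et al., 2004). For the geometric mean the test is global.

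**Lemma 6** *(i) For every $\mathbf y$, one has $G(\mathbf y)\ge G(\bar{\mathbf x})-\kappa\|y^1-\bar a\|\|y^2-\bar a\|$.*

*(ii) If $u$ is a unit leading eigenvector of $C$, then $G(\bar a+tu,\bar a-tu)=G(\bar{\mathbf x})-\kappa t^2+O(t^4)$. For $s>0$, the remainder is at most $t^4/(2s)$.*

**Proof.** Translate so that $\bar a=0$.

(i) If $n=1$, append a zero coordinate to the data and the centers, which changes neither side. By Lemma 4(ii), there is a unit vector $u\in\mathbb R^n$ with $Q(y^1,y^2)u=-\|y^1\|\|y^2\|u$.

Let $b=\hat a^i\neq0$, and consider the unit vector $v=Q(b,b)u/\|b\|^2$. Differentiating the identity $\|Q(b,b)u\|^2=\|b\|^4$ with respect to $b$ shows that $\langle v,Q(b,c)u\rangle=\langle b,c\rangle$ for all $c$. Moreover, $\langle v,u\rangle=2\langle e^i,u\rangle^2-1$. Hence

$$g_b(\mathbf y)\ge\langle v,Q(b-y^1,b-y^2)u\rangle=\|b\|^2-\langle a^i,y^1+y^2\rangle-\big(2\langle e^i,u\rangle^2-1\big)\|y^1\|\|y^2\|.$$

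The resulting bound also holds for $b=0$. Summing with the weights $\nu_i$ proves (i).

(ii) With $r=\|\hat a^i\|$,

$$g_{\hat a^i}(tu,-tu)^2=r^4-2r^2t^2\big(2\langle e^i,u\rangle^2-1\big)+t^4.$$

Expand the square root and sum. For $s>0$, use $\sqrt{r^4+\xi}\le r^2+\xi/(2r^2)$ and $r^2\ge s$. ■

## 4. Hidden Convexity of Two-Center Clustering

We now derive a convex reformulation of (3), describe its stationary points, and compare its minimizer with hard clusterings.

### 4.1 An Exact Convex Reformulation

Let $z\in\mathbb R^n$, and let $Z$ be a symmetric $n\times n$ matrix, bordered by zeros to size $n+1$. Define

$$\Gamma(z,Z)=\sum_i\nu_i\big\|Q(\hat a^i,\hat a^i)-2Q(\hat a^i,z)+2Z-(\operatorname{tr}Z)I\big\|.$$

This is a weighted sum of spectral norms of affine matrix functions, so its minimization is a semidefinite program. The next theorem assumes $n\ge2$. Data on a line can be placed in a plane, since projecting the centers back onto the line does not increase $G$.

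**Theorem 7** *Let $n\ge2$ and $s\ge0$. Then $\min G=\min\Gamma$. More precisely, given $(z,Z)$, put $V=zz^T-Z$ and $W=2V-(\operatorname{tr}V)I$. Let $\lambda$ be the largest eigenvalue of $W$ on $\mathbb R^n$, with unit eigenvector $u$, and let $t=\sqrt{\max\{\lambda,0\}}$. Then*

$$G(z+tu,z-tu)\le\Gamma(z,Z).$$

**Proof.** The function $G$ attains its minimum, because projecting the centers onto the convex hull of the data does not increase it. Given $\mathbf y$, take $z=(y^1+y^2)/2$ and $Z=(y^1(y^2)^T+y^2(y^1)^T)/2$. The $i$th matrix in $\Gamma$ is then $Q(\hat a^i-y^1,\hat a^i-y^2)$, so $\Gamma(z,Z)=G(\mathbf y)$.

For arbitrary $(z,Z)$, the $i$th matrix is $Q(b,b)-W$ with $b=\hat a^i-z$. If $\lambda\ge0$, Lemma 4(iii) gives

$$\|Q(b,b)-W\|\ge\|Q(b,b)u-t^2u\|=\|b-tu\|\|b+tu\|.$$

If $\lambda<0$, the trace $(2-n)\operatorname{tr}V$ of $W$ on $\mathbb R^n$ is negative. Thus $\operatorname{tr}V>0$, and $W$ is negative definite on all of $\mathbb R^{n+1}$. Consequently $\|Q(b,b)-W\|\ge\lambda_{\max}(Q(b,b))=\|b\|^2$, which is the required bound with $t=0$. Summing over $i$ completes the proof. ■

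### 4.2 Stationary Points

An exact relaxation does not by itself exclude spurious local minimizers in the original variables. The inequalities of §3.2 do.

**Theorem 8** *For every data set and every $s\ge0$, each local minimizer of $G$ is global. More precisely:*

*(i) Every stationary point with $x^1\ne x^2$ is a global minimizer.*

*(ii) The only stationary point with $x^1=x^2$ is $\bar{\mathbf x}$. It is a global minimizer if $\kappa\le0$, and it is not a local minimizer if $\kappa>0$.*

*(iii) If $s>0$, the global minimizer is unique up to exchanging the centers. In particular, $G$ has at most three stationary points.*

**Proof.** (i) Summing (4) gives $G(\mathbf y)\ge G(\mathbf x)+G'(\mathbf x;\boldsymbol\eta)\ge G(\mathbf x)$.

(ii) Since $G(z,z)=s+\sum_i\nu_i\|z-a^i\|^2$, stationarity forces $z=\bar a$. The gradient does vanish at $\bar{\mathbf x}$, and the remaining assertions follow from Lemma 6.

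(iii) By (ii), it suffices to compare two global minimizers $\mathbf x,\mathbf y$ with $x^1\neq x^2$. Write $r_{il}=\|\hat a^i-x^l\|$. The equation $\nabla G(\mathbf x)=0$ reads

$$\sum_i\nu_i\frac{r_{i2}}{r_{i1}}(x^1-a^i)=0,\qquad\sum_i\nu_i\frac{r_{i1}}{r_{i2}}(x^2-a^i)=0.\tag{7}$$

Equality must hold in (4) for every $a=\hat a^i$. By (6), $P(\hat a^i)w$ is then a multiple of $u$, and $\|P(\hat a^i)u\|=\|P(\hat a^i)\|$.

Put $\gamma_l=\langle x^l-y^1,x^l-y^2\rangle$. The last coordinate of (5) gives $\gamma_1/r_{i1}^2=\gamma_2/r_{i2}^2$ for all $i$. If $(\gamma_1,\gamma_2)\ne0$, then $r_{i1}/r_{i2}$ is independent of $i$, and (7) gives $x^1=x^2=\bar a$, a contradiction. Thus $\gamma_1=\gamma_2=0$, which means that $x^1$ and $x^2$ lie on the sphere with diameter $[y^1,y^2]$.

In particular $y^1\ne y^2$, and we may exchange the roles of $\mathbf x$ and $\mathbf y$. It follows that $\|x^1-x^2\|=\|y^1-y^2\|$, so $[x^1,x^2]$ is a diameter of the same sphere.

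Finally, $\hat a^i-y^1$ and $\hat a^i-y^2$ are linearly independent. By the proof of Lemma 4(ii), the equality $\|P(\hat a^i)u\|=\|P(\hat a^i)\|$ places $u$ in their span. The last coordinate of $u$ is zero, so $u$ is parallel to $y^1-y^2$. The two diameters therefore coincide. ■

### 4.3 Quality of the Clustering

Let $F(\mathbf x)=\sum_i\nu_i\min_l\|x^l-a^i\|^2$ be the hard clustering objective.

**Theorem 9** *Let $I_1,I_2$ be any partition of the data into nonempty clusters, with weights $\omega_1,\omega_2$ and centroids $c^1,c^2$. Put*

$$\omega=\min\{\omega_1,\omega_2\},\qquad\sigma^2=\sum_{j=1}^2\sum_{i\in I_j}\nu_i\|a^i-c^j\|^2.$$

*Every local minimizer $\mathbf x$ of $G$ satisfies*

$$F(\mathbf x)\le\sigma^2+\frac{6(\sigma^2+s)}{\omega}.$$

For $s=0$, every local minimizer is thus within a factor $1+6/\omega$ of the optimal 2-means cost, where $\omega$ is the weight of the smaller optimal cluster.

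**Proof.** Put $\tau=\sqrt{\sigma^2+s}$ and $\Delta=\|c^1-c^2\|$. Theorem 8, the triangle inequality and the Cauchy–Schwarz inequality give

$$\sum_i\nu_i\|a^i-x^1\|\|a^i-x^2\|\le G(\mathbf x)\le G(c^1,c^2)\le\tau^2+\Delta\tau.$$

By bilinearity,

$$\omega_jQ(c^j-x^1,c^j-x^2)=\sum_{i\in I_j}\nu_i\big[Q(a^i-x^1,a^i-x^2)-Q(a^i-c^j,a^i-c^j)\big].$$

Taking norms and adding yields

$$\sum_j\omega_j\|c^j-x^1\|\|c^j-x^2\|\le2\tau^2+\Delta\tau.\tag{8}$$

Let $\delta_j=\min_l\|c^j-x^l\|$, $H=\sum_j\omega_j\delta_j^2$ and $J=\sum_j\omega_j\delta_j$. Since $F(\mathbf x)\le\sigma^2+H$, it remains to prove $H\le6\tau^2/\omega$.

The center farther from $c^1$ is at distance at least $\max\{\delta_1,\Delta-\delta_2\}$ from it, and likewise for $c^2$. Hence both $H$ and $\Delta J-\delta_1\delta_2$ are bounded by the right side of (8). This settles the case $\tau=0$.

For $\tau>0$, put $p=\sqrt{\omega H}/\tau$ and $q=\omega\Delta/\tau$. Using $\omega\le1/2$, $J\ge\sqrt{\omega H}$ and $\delta_1\delta_2\le J\sqrt{H/\omega}$, the two bounds give

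$$p^2\le1+q,\qquad\text{and}\qquad p(q-p)\le1+q\quad\text{if }q\ge p.$$

Suppose that $p^2>6$. Then $q\ge p^2-1>p$, and so $(p-1)(p^2-1)\le(p-1)q\le1+p^2$. This forces $p\le1+\sqrt2<\sqrt6$, a contradiction. ■

## 5. The Smooth k-Means Algorithm: Global Convergence

For the objective (3), the stationarity guarantee of Teboulle (2007, Theorem 16) becomes a global one.

### 5.1 The Iteration

Fix $s>0$. With $r_{il}=\|\hat a^i-x^l\|$, set

$$\rho^{i1}=r_{i2}/r_{i1},\qquad\rho^{i2}=r_{i1}/r_{i2},\qquad N_l=\sum_i\nu_i\rho^{il}.$$

Algorithm **SKM** is $\mathbf x(t+1)=T(\mathbf x(t))$, where

$$T^l(\mathbf x)=N_l^{-1}\sum_i\nu_i\rho^{il}a^i,\qquad l=1,2.$$

One iteration takes $O(mn)$ operations. The point $T(\mathbf x)$ minimizes the quadratic function $\mathbf y\mapsto\frac12\sum_{i,l}\nu_i\rho^{il}\|\hat a^i-y^l\|^2$. This function majorizes $G$ and agrees with it at $\mathbf x$. Therefore

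$$\nabla_lG(\mathbf x)=N_l\big(x^l-T^l(\mathbf x)\big),\qquad G(\mathbf x)-G(T(\mathbf x))\ge\frac12\sum_lN_l\|x^l-T^l(\mathbf x)\|^2.\tag{9}$$

### 5.2 Convergence Analysis

Let $D$ be the diameter of the data set, and put $\Lambda=\sqrt{1+D^2/s}$.

**Theorem 10** *(i) From every starting point,* **SKM** *converges to a global minimizer of $G$ or to $\bar{\mathbf x}$. From Lebesgue almost every starting point, it converges to a global minimizer.*

*(ii) Suppose that $\kappa>0$, and start at $\bar a\pm\sqrt{\kappa s}\,u$, where $u$ is a unit leading eigenvector of $C$. Then $G(\mathbf x(t))\le\min G+\varepsilon$ whenever*

$$t>1+\frac{\Lambda D^4}{\varepsilon^2}\log_2\Big(1+\frac{2D^4}{s\varepsilon}\Big).$$

When $\kappa\le0$ no iteration is needed, since $\bar{\mathbf x}$ is optimal.

**Proof.** (i) For $t\ge1$ the centers lie in the convex hull of the data, where $\Lambda^{-1}\le N_l\le\Lambda$. By (9), the steps tend to zero and every limit point is stationary. There are finitely many stationary points by Theorem 8(iii), so the sequence converges. The assertion about almost every starting point is proved in Appendix A.

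(ii) Put $E_t=G(\mathbf x(t))-\min G$ and $A_t=G(\bar{\mathbf x})-G(\mathbf x(t))$. By (7), the centers of a global minimizer $\mathbf y$ lie in the convex hull of the data. Lemma 6 and monotonicity give

$$\kappa^2s/2\le A_t\le A_t+E_t\le\kappa D^2.\tag{10}$$

Fix $t\ge1$, and let $\ell$ be the distance between the current centers and $z$ their midpoint. The Cauchy–Schwarz inequality gives $r_{i1}r_{i2}\ge\|\hat a^i-z\|^2-\ell^2/4$, and hence $\ell^2\ge4A_t>0$.

In Lemma 5 we have $\|\eta^l\|\le D^2/\ell$. Therefore $E_t\le\sqrt2D^2\|\nabla G(\mathbf x(t))\|/\ell$. Together with (9), this gives

$$A_{t+1}-A_t\ge\frac{\|\nabla G(\mathbf x(t))\|^2}{2\Lambda}\ge\frac{E_t^2}{\Lambda D^4}A_t.$$

Suppose that $E_t>\varepsilon$. Then all earlier errors exceed $\varepsilon$, and (10) gives $\varepsilon<\kappa D^2\le D^2$. Thus $\alpha:=\varepsilon^2/(\Lambda D^4)\le1$, and

$$2^{\alpha(t-1)}\le(1+\alpha)^{t-1}\le\frac{A_t}{A_1}\le\frac{2D^2}{\kappa s}\le\frac{2D^4}{s\varepsilon}.$$

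This is impossible for the stated values of $t$. ■

## 6. Converse Results: The Mean, the Number of Centers and the Dimension

We now prove the negative parts of Theorem 3. The first two results apply to losses considerably more general than (2).

### 6.1 Reduction to One Free Center

Heavily weighted data points can hold all but one of the centers in place.

**Lemma 11** *Let $f$ satisfy (Z). Fix $k-1$ centers at distinct points, and let $\phi(y)$ be the objective of some data set as a function of the remaining center. Let $B\subset S$ be a closed ball that contains no fixed center. If*

$$\inf_S\phi<\min_B\phi<\min_{\partial B}\phi,$$

*then $f$ is not benign.*

**Proof.** Add the positions of the fixed centers to the data, each with weight $R$. Surround them by closed balls in $S$, disjoint from one another and from $B$. Minimize the new objective over the product of all $k$ balls. By (Z), the added terms vanish on this product exactly when the $k-1$ centers are at their prescribed positions.

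By compactness, as $R\to\infty$, the minimum value tends to $\min_B\phi$. Every limit point of minimizers consists of the prescribed positions and a minimizer of $\phi$ on $B$, and is therefore interior to the product. For large $R$, the minimizers are thus local minimizers on $S^k$. They are not global, since every value $\phi(y)$, $y\in S$, is also a value of the new objective. ■

### 6.2 Uniqueness of the Geometric Mean

**Theorem 12** *Let $n\ge2$, $S=\mathbb R^n$ and $f(\mathbf x;a)=M(\|x^1-a\|,\|x^2-a\|)$. Suppose that $M$ is continuous and nondecreasing in each variable, is differentiable at $(r,r)$ for $r>0$, and satisfies*

$$M(r,r)=r^2,\qquad M(0,r)=M(r,0)=0.$$

*If $f$ is benign, then $M(r_1,r_2)=r_1r_2$.*

**Proof.** Property (Z) holds because $M(r_1,r_2)\ge\min\{r_1,r_2\}^2$. Fix $\alpha>0$ and put $\mu(t)=M(t,\alpha)$. We claim that $\mu$ is convex on $[0,\alpha]$.

If it is not, there are $0<t\le r$ with $r+t\le\alpha$ and

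$$\mu(r-t)+\mu(r+t)<2\mu(r).\tag{11}$$

Choose $a,b$ with $\|a-b\|=2r$. Since $n\ge2$, we can fix the second center at distance $\alpha$ from both. Let $B$ be the closed ball of radius $r<\alpha$ about $a$, and consider

$$\phi(y)=\mu(\|y-a\|)+(1+\varepsilon)\mu(\|y-b\|).$$

On $\partial B$ we have $\phi\ge2\mu(r)$. For small $\varepsilon>0$, inequality (11) gives $\min_B\phi<2\mu(r)$. A minimizer $y$ on $B$ therefore satisfies $\mu(\|y-a\|)<\mu(r)\le\mu(\|y-b\|)$. Reflecting $y$ in the bisector of $a$ and $b$ strictly decreases $\phi$. By Lemma 11 the loss is not benign, a contradiction.

Since $\mu(0)=0$ and $\mu(\alpha)=\alpha^2$, convexity gives $\partial_1M(\alpha,\alpha)\ge\alpha$. The same argument gives $\partial_2M(\alpha,\alpha)\ge\alpha$. These two derivatives sum to $2\alpha$, so both equal $\alpha$.

The chord of $\mu$ over $[0,\alpha]$ thus coincides with its tangent at $\alpha$. Hence $M(t,\alpha)=t\alpha$ for $t\le\alpha$, and likewise $M(\alpha,t)=t\alpha$. ■

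By Lemma 2, every faithful loss (2) with $k=2$ and the squared Euclidean distance satisfies these hypotheses. This completes the proof of Theorem 3(i).

### 6.3 Three or More Centers

The next result explains the threshold $k=2$. A benign loss must become as small as $r^k$ at suitable configurations of $k$ centers at distance of order $r$ from a data point. A distance-like function vanishes only to second order.

**Theorem 13** *Let $f$ be benign and satisfy (Z). Suppose that $f(\cdot;a)$ is locally Lipschitz wherever no center equals $a$. Then, for each $a\in S$, there is a constant $c_a$ such that, for all small $r>0$, some $\mathbf y$ satisfies*

$$r\le\|y^l-a\|\le kr\quad(l=1,\dots,k),\qquad f(\mathbf y;a)\le c_ar^k.$$

*Consequently, for $k\ge3$, no faithful loss (2) with a distance-like function $d$ is benign.*

**Proof.** Fix distinct points $b^1,\dots,b^k\in S\setminus\{a\}$. We choose $y^1,\dots,y^k$ successively, with $\|y^j-a\|=(k+1-j)r$. Put

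$$m_j=f(y^1,\dots,y^j,b^{j+1},\dots,b^k;a)>0.$$

The number $m_0$ does not depend on $r$.

At step $j$, let $B$ be the closed ball of radius $(k+1-j)r$ about $a$, and write

$$f_j(y;\cdot)=f(y^1,\dots,y^{j-1},y,b^{j+1},\dots,b^k;\cdot).$$

For small $r$, the fixed centers are distinct and lie outside $B$. Choose $y^j$ to minimize $f_j(\cdot;a)$ on $\partial B$.

By (Z), the number $\gamma_j=f(a,\dots,a,b^{j+1},\dots,b^k;b^j)$ is positive. The Lipschitz hypothesis provides a constant $L$, independent of $r$, with $|f_j(y;b^j)-\gamma_j|\le Lr$ on $B$. Consider

$$\phi(y)=\frac{\gamma_j}{2m_{j-1}}f_j(y;a)+f_j(y;b^j).$$

For small $r$, we have $\phi(b^j)=\gamma_j/2<\gamma_j-Lr\le\min_B\phi$. Lemma 11 therefore forces $\min_{\partial B}\phi=\min_B\phi$. It follows that

$$\frac{\gamma_jm_j}{2m_{j-1}}+\gamma_j-Lr\le\min_{\partial B}\phi\le\phi(a)\le\gamma_j+Lr.$$

Thus $m_j\le(4L/\gamma_j)\,r\,m_{j-1}$, and $k$ steps give $m_k\le c_ar^k$.

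A faithful loss (2) satisfies (Z), and it is $C^1$ wherever no center equals $a$. It also satisfies $f(\mathbf y;a)\ge\min_ld(y^l,a)\ge cr^2$ for some $c>0$. For $k\ge3$, the two bounds are incompatible as $r\to0$. ■

### 6.4 General Radial Pairs

One might try to escape Theorem 13 by giving up faithfulness, as deterministic annealing does, or by taking a flatter function $d$. For radial pairs in dimension at least three, neither helps.

One case of the proof uses a cubic term that is available only with three or more centers. This is the mechanism behind first-order transitions in the mean-field Potts model (see Wu, 1982).

**Theorem 14** *If $n\ge3$ and $k\ge3$, every benign radial pair is degenerate.*

**Proof.** Put $K(r)=h(-\theta(r))$ and $\psi=-h^{-1}$. Then $K'<0$, the function $\psi$ is convex and decreasing, and

$$f(\mathbf x;a)=\psi(U(\mathbf x;a)),\qquad U(\mathbf x;a)=\frac1k\sum_lK(\|x^l-a\|).$$

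If $K''\le0$ everywhere, then $x\mapsto K(\|x\|)$ is concave, and the loss is degenerate by Jensen's inequality. We therefore assume that $K''(r_1)>0$ for some $r_1>0$, and show that $f$ is not benign. Write $\Delta K(r)=K''(r)+(n-1)K'(r)/r$, and let $e_1,e_2$ be the first two coordinate vectors.

*Case 1: $\Delta K\ge0$ everywhere.* The function $r^{n-1}K'(r)$ is negative and nondecreasing. Comparing it with its value at $r=1$ and integrating gives $K(0^+)=+\infty$ and, since $n\ge3$, $K(\infty)>-\infty$. In particular, (Z) holds.

Let $b=Re_1$. Fix centers at $e_2$, at $b+e_2$, and at $-jRe_1$ for $1\le j\le k-3$. Suppressing these centers in the notation, put $\phi(y)=f(y;0)+2f(y;b)$. Let $B$ be the closed ball of radius $1/2$ about $0$, and let

$$\gamma=\psi\Big(\frac{K(1)+(k-1)K(\infty)}k\Big)>0.$$

As $R\to\infty$, we have $f(b;0)\to\gamma$, and $f(y;b)\to\gamma$ uniformly on $B$. On $\partial B$, the loss $f(y;0)$ tends uniformly to a positive constant $\gamma'$. Hence

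$$\phi(b)\to\gamma,\qquad\min_B\phi\to2\gamma,\qquad\min_{\partial B}\phi\to2\gamma+\gamma'.$$

Lemma 11 applies for large $R$.

*Case 2: $\Delta K(r_0)<0$ for some $r_0>0$.* We first allow the data to be a measure. Let $\mu$ be a finite positive measure with compact support in $\mathbb R^n\setminus\{0\}$, and put

$$V(x)=\int K(\|x-a\|)\,d\mu(a),\qquad d\nu(a)=h'(-\theta(\|a\|))\,d\mu(a).$$

Expanding $\psi$ about $U(\mathbf 0;a)$ gives, for $\mathbf x$ near $\mathbf 0$,

$$\Phi(\mathbf x)-\Phi(\mathbf 0)=-\frac1k\sum_l\big(V(x^l)-V(0)\big)+\mathcal R(\mathbf x).\tag{12}$$

Here $\mathcal R\ge0$ by convexity, and $\mathcal R=O(\sup_a|U(\mathbf x;a)-U(\mathbf 0;a)|^2)$, the supremum being over the support. Thus $\mathbf 0$ is a local minimizer whenever $\nabla V(0)=0$ and $\nabla^2V(0)\prec0$.

Write $K(r)=\chi(r^2)$. There is an $r_2>0$ with $\chi'''(r_2^2)\neq0$. Otherwise $\chi$ would be a decreasing polynomial of degree at most two on $(0,\infty)$. This would give $\chi''\le0$ and $K''=2\chi'+4r^2\chi''<0$, contrary to the choice of $r_1$.

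Let $\sigma_r$ be the uniform probability measure on the sphere of radius $r$, and put $Y(a)=(a_1^3-3a_1a_2^2)/r_2^3$. On the sphere of radius $r_2$ we have $|Y|\le1$. Integration over rotations of the $(a_1,a_2)$-plane shows that $Y$ is orthogonal there to all polynomials of degree at most two, and that $\int Ya_1^3\,d\sigma_{r_2}>0$. Take

$$\mu=\sigma_{r_0}+\varepsilon(1+Y)\sigma_{r_2}+\lambda(\delta_{r_1e_1}+\delta_{-r_1e_1}),$$

where $\delta_a$ is a unit point mass. Then $\nabla V(0)=0$, and

$$\nabla^2V(0)=-\beta I+2\lambda\operatorname{diag}\Big(K''(r_1),\frac{K'(r_1)}{r_1},\dots,\frac{K'(r_1)}{r_1}\Big),$$

$$\partial_1^3V(0)=-8\varepsilon\chi'''(r_2^2)\int Ya_1^3\,d\sigma_{r_2}\neq0,$$

where $\beta=-(\Delta K(r_0)+\varepsilon\Delta K(r_2))/n$. Choose $\varepsilon>0$ so small that $\beta>0$, and set $\lambda=\beta/(2K''(r_1))$. The Hessian is now negative semidefinite, with $\partial_1^2V(0)=0$.

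For $\mathbf x_t=(2te_1,-te_1,-te_1,0,\dots,0)$, the centers sum to zero, so $\mathcal R(\mathbf x_t)=O(t^4)$. By (12),

$$\Phi(\mathbf x_t)-\Phi(\mathbf 0)=-\frac{t^3}{k}\partial_1^3V(0)+o(t^3).$$

Fix a small $t$ for which this is negative. Now increase the coefficient of $\sigma_{r_0}$ slightly. The inequality $\Phi(\mathbf x_t)<\Phi(\mathbf 0)$ persists, $\nabla V(0)$ remains zero, and $\nabla^2V(0)$ becomes negative definite.

These three conditions involve finitely many integrals of continuous functions against $\mu$. By Carathéodory's theorem, a finitely supported positive measure has the same integrals. For the corresponding data set, $\mathbf 0$ is a local minimizer that is not global. ■

## 7. Relations with Known Clustering Methods and Extensions

The results above also apply to objectives that were proposed independently of this framework.

### 7.1 The K-Product Criterion

The criterion of Paul et al. (2007) is $\sum_i\nu_i\prod_l\|x^l-a^i\|^2$. It belongs to the radial pair $h(t)=-\log(-t)$, $\theta(r)=r^{2k}$. It satisfies (Z), and so it is nondegenerate. The next result decides when its multivariate version has spurious local minimizers, and completes the proof of Theorem 3(iii). The cases $n\le2$ rest on the known polynomial parametrization.

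**Proposition 15** *The K-product loss is benign if and only if $\min\{n,k\}\le2$.*

**Proof.** Necessity follows from Theorem 14.

For $n=2$, identify the plane with $\mathbb C$ and put $p(a)=\prod_l(a-x^l)$. The objective $\sum_i\nu_i|p(a^i)|^2$ is convex in the coefficients of $p$. Roots depend continuously on coefficients. A local minimizer in the centers is therefore a local, and hence global, minimizer in the coefficients.

For $n=1$, the same argument applies when the centers are distinct, since nearby real polynomials have real roots. If $p(a)=(a-y)^2q(a)$, split the double center into $y\pm\sqrt\varepsilon$. The derivative of the objective at $\varepsilon=0$ is $-2\sum_i\nu_i(a^i-y)^2q(a^i)^2$. This is negative unless the objective is already zero.

For $k=2$, let $\mathbf x$ be a local minimizer of $\sum_i\nu_ig_{a^i}^2$ with positive value. Consider (1) with weights proportional to $\nu_ig_{a^i}(\mathbf x)$, omitting points of zero weight. By the chain rule, $\mathbf x$ is stationary for this problem. If $x^1=x^2$, the expansion in Lemma 6(ii) also shows that $\kappa\le0$ for these weights. Hence $\mathbf x$ is a global minimizer of the reweighted problem by Theorem 8. It remains to sum the inequalities

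$$g_{a^i}(\mathbf y)^2\ge g_{a^i}(\mathbf x)^2+2g_{a^i}(\mathbf x)\big(g_{a^i}(\mathbf y)-g_{a^i}(\mathbf x)\big)$$

with the weights $\nu_i$. ■

### 7.2 Other Distances and More Centers

Theorem 8 makes no assumption on the data, so it can be used after any feature map or projection. It covers Mahalanobis distances. It also covers the Hellinger divergence $2\sum_j(\sqrt{x_j}-\sqrt{a_j})^2$, because taking square roots is a homeomorphism of the open positive orthant.

For arbitrary $k$, consider the objective $\sum_i\nu_i\prod_l\|x^l-a^i\|$. Fixing all but two centers gives an instance of (1) with nonnegative weights. Hence no local minimizer of this objective can be improved by relocating any two centers, however far they are moved.

## 8. Concluding Remarks

Nonconvexity can be eliminated from faithful center-based clustering with distance-like functions, but only for two clusters. For the squared Euclidean distance in dimension at least two, it is eliminated by the geometric mean alone. In this precise sense the logarithm is the best choice of $h$, and with it the ordinary **SKM** iteration is a global optimization method.

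Two limits should be kept in mind. First, for $s>0$ the optimal centers of (3) coincide when $\kappa\le0$. This can happen with strong isotropic noise in high dimension, so a preliminary projection may be needed. Second, Theorem 9 is a guarantee on all local minimizers of a fixed objective. It does not improve on the approximation schemes known for 2-means (Kumar et al., 2004).

The converse results concern the absence of spurious local minimizers on all data sets. They do not exclude objectives with $k\ge3$ whose local minimizers are approximately optimal, or are optimal on restricted classes of data. It also remains open to determine all distance-like functions that admit a benign and faithful mean when $k=2$.

## Appendix A. Almost Every Starting Point

We complete the proof of Theorem 10(i). There is nothing to prove when $\kappa\le0$, so assume $\kappa>0$. Stable manifolds are a standard tool for showing that saddle points are avoided (Lee et al., 2019). Here $T$ is not a local diffeomorphism, and we use its real analyticity instead.

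Let $\mathcal B$ be the set of starting points whose iterates converge to $\bar{\mathbf x}$. By the part of Theorem 10(i) already proved, $\mathcal B$ consists of the points all of whose iterates satisfy $G\ge G(\bar{\mathbf x})$. It is therefore a closed proper subset of $\mathbb R^{2n}$, and $T^{-1}(\mathcal B)=\mathcal B$. We show that it has measure zero.

### A.1 The Set $\mathcal B$ Near the Saddle Point

Translate so that $\bar a=0$, and write $\mathbf x=(z+v,z-v)$. Since

$$\rho^{i1}=1+\frac{2\langle a^i,v\rangle}{s+\|a^i\|^2}+O(\|\mathbf x\|^2),$$

the derivative of $T$ at the origin is $(z,v)\mapsto(0,2Cv)$. As $\operatorname{tr}C<1$ and $\kappa>0$, exactly one eigenvalue exceeds one, and the others lie in $[0,1)$. Use eigencoordinates $(\zeta,\xi)$, where $\xi\in\mathbb R$ is the expanding coordinate.

Following Irwin (1970), consider the following map on bounded sequences, with the supremum norm:

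$$(\mathbf x_t)_{t\ge0}\longmapsto\big(\zeta_0,\ (\mathbf x_{t+1}-T(\mathbf x_t))_{t\ge0}\big).$$

It is analytic near zero. Its derivative at zero is invertible: solve for $\zeta_t$ forward and for $\xi_t$ backward in time, by geometric series. By the analytic inverse function theorem, the orbits that remain sufficiently close to zero are parametrized by $\zeta_0$. Their starting points form an analytic graph $\xi_0=\varphi(\zeta_0)$. These orbits belong to $\mathcal B$, since zero is the only nearby stationary point.

Conversely, a point of $\mathcal B$ close to zero has an orbit that remains close to zero, by the usual Łojasiewicz length estimate. Indeed, put $E=G-G(\mathbf 0)$, which is nonnegative on $\mathcal B$. Since $I-T'(\mathbf 0)$ is invertible, near zero we have

$$|E(\mathbf x)|\le c_1\|\mathbf x\|^2\le c_2\|T(\mathbf x)-\mathbf x\|^2.$$

Together with (9), this gives, for $\mathbf x\in\mathcal B$ near zero,

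$$\|T(\mathbf x)-\mathbf x\|\le c_3\big(\sqrt{E(\mathbf x)}-\sqrt{E(T(\mathbf x))}\big).$$

By induction and summation, an orbit in $\mathcal B$ that starts close enough to zero has total length at most $c_3\sqrt{E(\mathbf x_0)}$. Hence, near zero, $\mathcal B$ is exactly the zero set of $\xi-\varphi(\zeta)$.

### A.2 The Global Argument

Every point of $\mathcal B$ has an open ball $O$ about it that some iterate of $T$ maps into the neighborhood just described. Thus $\mathcal B\cap O$ is the zero set of an analytic function on $O$. It is either all of $O$ or a null set.

It follows that the interior of $\mathcal B$ is closed. Since $\mathcal B\neq\mathbb R^{2n}$, this interior is empty, and each set $\mathcal B\cap O$ is null. Countably many such balls cover $\mathcal B$, so $\mathcal B$ is null. ■
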